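# Spherical Noise Reduction: The Sharp Privacy Cost of Accuracy in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst with an accuracy target would like to start from a very noisy estimate and remove only as much noise as needed. For statistics with $\ell_2$-sensitivity $\Delta$, the Brownian mechanism of Whitehouse et al. (2022) makes this possible. It needs per-coordinate variance above $2\log(1/\delta)\Delta^2/\epsilon^2$ to certify privacy level $\epsilon$. We show that this is suboptimal, and we determine the optimum to first order. When the Brownian motion is run on a gamma clock, variance
$$(1+o(1))\,(d+1)\bigl(1-\delta^{2/d}\bigr)\,\Delta^2/\epsilon^2$$
suffices in dimension $d$, with the same adaptivity, the same notion of privacy, and no tuning. No $(\epsilon,\delta)$-differentially private mechanism does better in the worst case, even if it makes a single release. Both statements hold uniformly in $d$ as $\delta\to0$, provided $|\log\epsilon|=o(\log(1/\delta))$ and $\epsilon=o(\min\{d,\log(1/\delta)\})$. We also give non-asymptotic bounds. Under approximate ex-post privacy and for $\epsilon\le1$, one closed-form boundary lies strictly below all boundaries of Whitehouse et al. at once, in every dimension.

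## 1 Introduction

Most differentially private algorithms fix a privacy level and accept the resulting error. Applications often pose the reverse problem, in which the error is prescribed and the privacy cost is to be minimized. Ligett et al. (2017) addressed this problem through *noise reduction*: the analyst sees increasingly accurate estimates and is charged only for the last.

For $\ell_2$-sensitivity, the standard tool is the Brownian mechanism of Whitehouse et al. (2022). Their main results express its privacy loss through a Brownian motion and bound that loss by *privacy boundaries*, which hold at all noise levels simultaneously. Rogers et al. (2023) later studied composition, and Räisä et al. (2026) gave a Rényi analysis. Ghazi et al. (2025) handled general base mechanisms at roughly twice the privacy cost. At noise variance $t$, the boundaries of Whitehouse et al. and the converted bound of Räisä et al. are, for every choice of tuning parameters, at least
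$$\psi_{\rm env}(t):=\frac{\Delta^2}{2t}+\Delta\sqrt{\frac{2\log(1/\delta)}{t}}.\tag{1}$$

These bounds ignore the dimension, and there is evidence that it matters. Koufogiannis and Pappas (2015) constructed a gradual release process with spherical Laplace marginals and pure privacy level $\Delta\sqrt{(d+1)/t}$. This is better than (1) when $d+1<2\log(1/\delta)$. For a single release, Joseph et al. (2025) found numerically that such noise beats Gaussian noise in much higher dimensions. Wei et al. (2026) proved that Gaussian noise is optimal among additive noises as $d\to\infty$, for fixed $\epsilon$ and fixed small $\delta$, and left finite-dimensional rates open. To our knowledge, the optimal tradeoff between these two extremes was unknown, even without adaptivity.

**Contributions and paper outline.** In Section 3 we study the *spherical mechanism*, which performs noise reduction with the Koufogiannis–Pappas process. The process is theirs; our contribution is a time-uniform analysis with $\delta>0$. The iterates have the same mean and covariance as Brownian iterates. In the privacy boundary, however, $2\log(1/\delta)$ is replaced to first order by $(d+1)(1-\delta^{2/d})$. When $d$ is proportional to $\log(1/\delta)$, this improves by a constant factor on both the pure bound and every possible analysis of Gaussian noise.

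In Section 4 we return to the Brownian mechanism. We show that, under approximate ex-post privacy, the envelope (1) is itself a valid boundary for $t\ge\Delta^2$.

In Section 5 we prove a finite-dimensional lower bound for arbitrary mechanisms, including biased and non-additive ones. It yields our main result, Theorem 5.2: the spherical mechanism is optimal to first order in every dimension. Section 6 compares the bounds numerically.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $y^+:=\max(y,0)$, and $\Lambda:=\log(1/\delta)$. The statistic $f:\mathcal X\to\mathbb R^d$ satisfies $\|f(x)-f(x')\|\le\Delta$ for all neighbors $x\sim x'$.

**Privacy loss and noise reduction.** An algorithm $M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(M(x)\in S)\le e^\epsilon\mathbb P(M(x')\in S)+\delta$ for all measurable $S$ and all $x\sim x'$. Its *privacy loss* is the log-likelihood ratio of $M(x)$ to $M(x')$, evaluated at $M(x)$.

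We use the interaction model of Whitehouse et al. Given a noise process $(A_t)_{t>0}$, the analyst sees $M_n=f(x)+A_{T_n}$ for $n\ge1$. The times $T_1\ge T_2\ge\dots>0$ come from *time functions*, meaning that $T_n$ is a measurable function of $M_{1:n-1}$. A *stopping function* $N$ is a finite stopping time for the output sequence. We write $\mathcal L_{1:N}$ for the privacy loss of $M_{1:N}$. The Brownian mechanism $\mathrm{BM}$ takes $A$ to be a standard $d$-dimensional Brownian motion $B$.

**Ex-post privacy and privacy boundaries.** Two kinds of ex-post guarantee appear in the literature.

**Definition 2.1.** A function $\psi$ is a *$\delta$-privacy boundary* if, for all neighbors and time functions,
$$\mathbb P\bigl(\exists n:\mathcal L_{1:n}>\psi(T_n)\bigr)\le\delta.$$
It is an *approximate $\delta$-privacy boundary* if, for all neighbors, time functions and stopping functions,
$$\mathbb E\bigl(1-e^{\psi(T_N)-\mathcal L_{1:N}}\bigr)^+\le\delta.$$

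The first notion is that of Whitehouse et al., written with the strict inequality used in their definition of ex-post privacy. The second is equivalent to the ex-post guarantee of Ghazi et al. (2025), and reduces to ordinary $(\epsilon,\delta)$-privacy for constant $\psi$. The first implies the second. Under either, a single release at time $t$ is $(\psi(t),\delta)$-differentially private.

## 3 The Spherical Mechanism: a Dimension-Aware Noise Reduction Mechanism

The spherical mechanism reads a Brownian path at random times that are hidden from the analyst. Let $\alpha:=(d+1)/2$. Let $(s_i)$ be a Poisson process on $(0,\infty)$ with intensity $\alpha\,ds/s$, carrying independent standard exponential marks $E_i$, all independent of $B$. Set
$$G_t:=\frac1\alpha\sum_{s_i<t}s_iE_i,\qquad Z_t:=B_{G_t},\qquad b_t:=\sqrt{\frac t{d+1}},\qquad a(t):=\frac\Delta{b_t}.$$
The process $Z$ is left-continuous and has independent increments. As recalled in Appendix A, $Z_t$ has density $p_t(z)\propto e^{-\|z\|/b_t}$, mean zero, and covariance $tI_d$. It is the process of Koufogiannis and Pappas (2015), indexed by variance. They also give an exact sampler.

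**Definition 3.1.** The *spherical mechanism* is $\mathrm{SM}(x):=(f(x)+Z_{T_n})_{n\ge1}$.

The next lemma is the noise reduction property of Whitehouse et al., in a form that covers both mechanisms. We prove it in Appendix B for completeness.

**Lemma 3.2.** *Let $A$ be left-continuous with independent increments and with positive marginal densities $g_t(z)$ that are jointly continuous in $(t,z)$. For any time functions and stopping function, the likelihood ratio of the transcript $M_{1:N}$ under $f(x)=\nu'$ to that under $f(x)=\nu$ is $g_{T_N}(M_N-\nu')/g_{T_N}(M_N-\nu)$.*

For $\mathrm{SM}$, this ratio is controlled by an angle. Fix neighbors with $w:=f(x)-f(x')\ne0$, since otherwise the loss vanishes. Define
$$u(y):=\frac{\langle y,w\rangle}{\|y\|\,\|w\|},\qquad u(0):=0,\qquad U_t:=u(Z_t+w/2).$$

**Proposition 3.3.** *The privacy loss of $\mathrm{SM}$ satisfies*
$$\mathcal L_{1:N}=\frac{\|Z_{T_N}+w\|-\|Z_{T_N}\|}{b_{T_N}}\le a(T_N)\,U_{T_N}^+.$$

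Bounding $U_t$ by $1$ recovers the pure guarantee $a(t)$. To do better, we show that the noise is unlikely ever to enter a narrow cone around $w$. This is a time-uniform counterpart of the spherical cap analysis of Joseph et al. (2025). For $\lambda\ge4$, define
$$\kappa_d(\lambda)^2:=(d+1)\bigl(1-e^{-2\lambda/(d-3)}\bigr)\quad(d\ge4),\qquad \kappa_d(\lambda)^2:=d+1\quad(d\le3).$$
Since $1-e^{-y}<2y/(2+y)$ for $y>0$, we have for $d\ge4$
$$\kappa_d(\lambda)^2<2\lambda\,\frac{d+1}{d-3+\lambda}\le2\lambda.\tag{2}$$
The inequality $\kappa_d(\lambda)^2<2\lambda$ also holds for $d\le3$.

**Theorem 3.4.** *Let $0<\epsilon_{\min}\le\epsilon_{\max}$ and $\lambda\ge\max(4,\epsilon_{\max})$. Put $\psi_\lambda(t):=\kappa_d(\lambda)\Delta/\sqrt t$.*

1. ***(Cone boundary)*** *Let $\psi(t):=\psi_\lambda(t)$ when $\psi_\lambda(t)\in[\epsilon_{\min},\epsilon_{\max}]$, and $\psi(t):=a(t)$ otherwise. Then $\psi$ is a $\delta$-privacy boundary for $\mathrm{SM}$ whenever*
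$$\frac23\sqrt\lambda\,\Bigl(1+\log\frac{\epsilon_{\max}}{\epsilon_{\min}}\Bigr)e^{\epsilon_{\max}/2-\lambda}\le\delta.$$

2. ***(Approximate cone boundary)*** *Let $\psi(t):=\psi_\lambda(t)$ when $\psi_\lambda(t)\le\epsilon_{\max}$, and $\psi(t):=a(t)$ otherwise. Then $\psi$ is an approximate $\delta$-privacy boundary for $\mathrm{SM}$ whenever*
$$\frac{\epsilon_{\max}}{\sqrt\lambda}\,e^{\epsilon_{\max}/2-\lambda}\le\delta.$$

We prove the results of this section in Appendix B. For a fixed range of privacy levels, part 1 allows $\lambda=\Lambda+\frac12\log\Lambda+O(1)$. By (2), the cone boundary is then below the envelope (1) on the whole range for all $d\le(2-o(1))\Lambda^2/\log\Lambda$. For approximate boundaries, no restriction on $d$ is needed.

**Corollary 3.5.** *For every $d\ge1$ and $\delta\le e^{-4}$, $\mathrm{SM}$ has an approximate $\delta$-privacy boundary $\psi$ such that*
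$$\psi(t)=\frac{\kappa_d(\Lambda)\,\Delta}{\sqrt t}<\psi_{\rm env}(t)\qquad\text{whenever }\psi_{\rm env}(t)\le1.$$

We can also remove the tuning parameters from part 1 by stitching, as in Howard et al. (2021). Let $K:=\lceil2\Lambda\rceil$ and $\epsilon_j:=\delta e^j$. For $1\le j\le K$, let $\psi^{(j)}$ be the cone boundary with range $[\epsilon_{j-1},\epsilon_j]$ and exponent $\lambda_j:=\Lambda+2\log K+\epsilon_j$.

**Corollary 3.6.** *For $\delta\le e^{-4}$, the function $\psi^\star:=\min_{j\le K}\psi^{(j)}$ is a $\delta$-privacy boundary for $\mathrm{SM}$.*

## 4 A Tuning-Free Boundary for the Brownian Mechanism

An analyst may still prefer Gaussian noise, for instance because it composes well. Each linear boundary of Whitehouse et al. touches the envelope (1) at one preselected time. The envelope is not a $\delta$-privacy boundary for $\mathrm{BM}$. Indeed, for neighbors with $\|w\|=\Delta$, the law of the iterated logarithm shows that it is crossed on $[\Delta^2,T_1]$ with probability tending to one as $T_1\to\infty$.

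Crossings at high noise levels are tiny, however, and an approximate boundary charges for them in proportion to their size.

**Theorem 4.1.** *For $\delta\le e^{-4}$, the function*
$$\psi(t):=\frac{\Delta^2}{2t}+\Delta\sqrt{\frac2t\log\frac{\max(1,\Delta^2/t)}\delta}$$
*is an approximate $\delta$-privacy boundary for $\mathrm{BM}$. It equals $\psi_{\rm env}(t)$ for all $t\ge\Delta^2$.*

The proof is in Appendix C. The gap between the two notions of boundary also underlies the sharper Rényi conversion of Canonne et al. (2020). That conversion can beat our bounds near the one level for which its order is tuned. Theorem 4.1 spends the gap on covering all levels at once.

## 5 Optimality Among All Private Mechanisms

A guarantee that uses only the sensitivity must cover the identity statistic, where $\mathcal X=\mathbb R^d$, $f(x)=x$, and $x\sim x'$ means $\|x-x'\|\le\Delta$. Let $t_{\rm opt}(\epsilon)$ be the infimum of those $t$ for which some $(\epsilon,\delta)$-differentially private $M$ satisfies $\sup_x\mathbb E\|M(x)-x\|^2\le dt$.

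**Theorem 5.1.** *Let $d\ge4$, $\delta>0$ and $\lambda>0$, and put $\eta:=\epsilon+5\delta e^\lambda\sqrt{\lambda+1}$. Then*
$$t_{\rm opt}(\epsilon)\ge\frac{\Delta^2}{\eta^2}\cdot\frac{(d-1)^2}{d}\Bigl(e^{-3\eta/(d-1)}-e^{-2\lambda/(d-1)}\Bigr).$$

We compare this with $t^\star(\epsilon):=\inf\{t:\psi^\star(t)\le\epsilon\}$, the variance at which the fully adaptive spherical mechanism certifies level $\epsilon$.

**Theorem 5.2.** *Consider any sequence of triples $(d,\epsilon,\delta)$ with $d\ge1$, $\delta\to0$, $|\log\epsilon|=o(\Lambda)$ and $\epsilon=o(\min(d,\Lambda))$. Then both $t^\star(\epsilon)$ and $t_{\rm opt}(\epsilon)$ equal*
$$(1+o(1))\,(d+1)\bigl(1-\delta^{2/d}\bigr)\frac{\Delta^2}{\epsilon^2}.$$

Both theorems are proved in Appendix D. The upper bound uses the stronger notion in Definition 2.1, while the lower bound concerns one release under ordinary differential privacy. Adaptivity is therefore free to first order.

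The gain cannot be obtained by reanalyzing $\mathrm{BM}$. The privacy of Gaussian noise does not depend on $d$, so letting $d\to\infty$ in Theorem 5.1 shows that it needs variance $(2-o(1))\Lambda\Delta^2/\epsilon^2$ in every dimension. If $2\Lambda/d\to y\in(0,\infty)$, the ratio of $t^\star$ to the better of the Gaussian variance and the pure variance $(d+1)\Delta^2/\epsilon^2$ tends to
$$\frac{1-e^{-y}}{\min(1,y)}<1.$$
At $y=1$ this ratio is $1-1/e$.

## 6 Numerical Comparison

**Choice of settings:** We take $\delta=10^{-6}$ and include the dimensions $38$ and $77$ from the experiments of Whitehouse et al. For the range $[0.01,1]$, Theorem 3.4 allows $\lambda=17.06$ in part 1 and $\lambda=13.04$ in part 2. The table evaluates the formulas for the normalized variance $t\epsilon^2/\Delta^2$ needed to certify $\epsilon$. Smaller is better.

| Bound | $d=10$ | $d=38$ | $d=77$ | $d\to\infty$ |
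|---|---|---|---|---|
| Pure bound $a(t)$ | 11 | 39 | 78 | $\infty$ |
| $\mathrm{BM}$, mixture boundary, any tuning | >32 | >32 | >32 | >32 |
| $\mathrm{BM}$, linear boundary, any tuning | >27.6 | >27.6 | >27.6 | >27.6 |
| Cone boundary, all $\epsilon\in[0.01,1]$ | 10.9 | 24.3 | 28.8 | 34.1 |
| Approximate cone boundary, all $\epsilon\le1$ | 10.7 | 20.5 | 23.2 | 26.1 |

**Findings:** Our values hold across the whole range, whereas a linear boundary is good only near its tuning point. Tuned at $\epsilon=0.3$, it needs $27.9$ there and $55.0$ at $\epsilon=1$, and it cannot certify any $\epsilon<0.149$. At $d=38$ the cone boundary is better throughout the range. At $d=77$ it is better except near the tuning point.

## 7 Conclusion

We determined the first-order privacy cost of meeting a squared-error target under $\ell_2$-sensitivity. A noise reduction mechanism attains this cost in every dimension, with no tuning.

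Several limitations remain. The $o(1)$ terms decay slowly, so our upper and lower bounds do not meet at practical values of $\delta$. At fixed parameters, other noise shapes can do better for a single release (Wei et al., 2026). For $d\gg\Lambda^2$, our improvement over (1) concerns approximate boundaries only, and Theorem 5.2 rules out a first-order gain there. The lower bound is worst case over statistics and does not determine the optimum for large $\epsilon$. Finally, we have not studied composition, or noise reduction beyond output perturbation.

## References

- C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.
- B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
- S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. Annals of Statistics, 2021.
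- M. Joseph, A. Kulesza, A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. ICML, 2025. arXiv:2502.15929.
- F. Koufogiannis, S. Han, G. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.
- F. Koufogiannis, G. Pappas. Diffusing private data over networks. arXiv:1511.06253, 2015.
- K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. NeurIPS, 2017.
- O. Räisä, A. Koskela, A. Honkela. Accuracy-first Rényi differential privacy and post-processing immunity. ICML, 2026. arXiv:2509.22213.
- R. Rogers, G. Samorodnitsky, Z. S. Wu, A. Ramdas. Adaptive privacy composition for accuracy-first mechanisms. arXiv:2306.13824, 2023.
- Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. ICML, 2026. arXiv:2606.08681.
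- J. Whitehouse, Z. S. Wu, A. Ramdas, R. Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. NeurIPS, 2022. arXiv:2206.07234.

## A Background on Spherical Noise

By Campbell's formula, for $\gamma\ge0$,
$$\mathbb Ee^{-\gamma G_t}=\exp\Bigl(-\int_0^t\frac{\gamma\,ds}{1+\gamma s/\alpha}\Bigr)=(1+\gamma t/\alpha)^{-\alpha}.$$
So $G_t$ is gamma distributed with shape $\alpha$ and mean $t$. Hence $Z_t$ has covariance $tI_d$ and characteristic function $(1+b_t^2\|\xi\|^2)^{-\alpha}$. This is the classical Fourier transform of $p_t$.

For $d\ge4$, one coordinate of a uniform unit vector has density
$$m(u)=m(0)(1-u^2)^{(d-3)/2},\qquad m(0)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$
Log-convexity of $\Gamma$ gives
$$\frac{d-2}{2\pi}\le m(0)^2\le\frac{d-1}{2\pi}.\tag{3}$$

We will fill in the jumps of $Z$ with the underlying Brownian path. The filled-in path has an explicit occupation measure.

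**Lemma A.1.** *Let $q_t(z):=(1+\|z\|/b_t)\,p_t(z)/(d+1)$. For measurable $g\ge0$,*
$$\mathbb E\int_{G_{t_0}}^{G_{t_1}}g(B_r)\,dr=\int_{t_0}^{t_1}\!\int g(z)q_t(z)\,dz\,dt.$$
*Moreover, $\int\|z\|^{-2}q_t(z)\,dz=1/((d-2)t)$ for $d\ge3$.*

*Proof.* Put $\bar g(r):=\mathbb Eg(B_r)$. Split the integral over the jumps of $G$ and apply the Mecke formula. The left side becomes
$$\mathbb E\sum_{t_0\le s_i<t_1}\int_0^{s_iE_i/\alpha}\bar g(G_{s_i}+r)\,dr=\int_{t_0}^{t_1}\!\int_0^\infty\frac\alpha te^{-\alpha r/t}\,\mathbb E\bar g(G_t+r)\,dr\,dt.$$
The inner integral equals $\mathbb Eg(B_{G'})$, where $G'$ is an independent gamma variable with shape $\alpha+1$ and scale $t/\alpha$. The characteristic function of $B_{G'}$ is $(1+b_t^2\|\xi\|^2)^{-\alpha-1}$.

Differentiating the Fourier transform of $p_t$ with respect to $\log b_t$ shows that $(\|z\|/b_t-d)p_t$ has transform
$$(d+1)\bigl[(1+b_t^2\|\xi\|^2)^{-\alpha-1}-(1+b_t^2\|\xi\|^2)^{-\alpha}\bigr].$$
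Hence $B_{G'}$ has density $q_t$.

Finally, $R:=\|Z_t\|/b_t$ is gamma with shape $d$ and scale $1$, so $\mathbb E(R^{-2}+R^{-1})=1/(d-2)$. Divide by $(d+1)b_t^2=t$. ∎

## B Proofs From Section 3

**Proof of Lemma 3.2.** Let $P^\nu$ be the law of $(\nu+A_t)_{t>0}$ on left-continuous paths $(y_t)$, and let $\mathcal G_s:=\sigma(y_t:t\ge1/s)$. The increments after time $1/s$ are independent of $y_{1/s}$, and their law does not depend on $\nu$. Therefore
$$R_s:=\frac{g_{1/s}(y_{1/s}-\nu')}{g_{1/s}(y_{1/s}-\nu)}$$
is the density of $P^{\nu'}$ with respect to $P^\nu$ on $\mathcal G_s$. It is a right-continuous $P^\nu$-martingale.

By induction, each $\sigma_n:=1/T_n$ is a stopping time. Indeed, $M_{1:n}$ is $\mathcal G_{\sigma_n}$-measurable by right-continuity in $s$, hence so is $\sigma_{n+1}\ge\sigma_n$. Since $\{N=n\}\in\mathcal G_{\sigma_n}$, the time $\sigma:=\sigma_N$ is a finite stopping time, and $M_{1:N}$ is $\mathcal G_\sigma$-measurable.

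For $F\in\mathcal G_\sigma$, optional sampling gives
$$P^{\nu'}(F\cap\{\sigma\le s\})=\mathbb E^\nu[R_\sigma;\,F\cap\{\sigma\le s\}].$$
Letting $s\to\infty$ shows that $R_\sigma$ is the density on $\mathcal G_\sigma$. It is a function of the transcript, so it is also the likelihood ratio of the transcript. ∎

**Proof of Proposition 3.3.** The equality follows from Lemma 3.2. With $y:=Z_{T_N}+w/2$,
$$\|y+w/2\|-\|y-w/2\|=\frac{2\langle y,w\rangle}{\|y+w/2\|+\|y-w/2\|}\le\Delta\,u(y)^+,$$
because the denominator is at least $2\|y\|$. ∎

The main step toward Theorem 3.4 is a cone-crossing inequality. For $d\ge4$ and $t_0>0$, put $a_0:=a(t_0)$ and
$$H(u):=(1-u^2)^{-(d-3)/2}=\frac{m(0)}{m(u)},\qquad D(u):=\frac{(d-3)u^2}{1-u^2}-\frac{a_0u}2.$$
The logarithmic derivative of $m(u)e^{a_0u/2}$ is $-D(u)/u$, and $D(u)/u$ is increasing on $(0,1)$.

**Lemma B.1.** *Suppose $c\in(0,1)$ satisfies $H(c)\ge e^4$ and $D(c)\ge6$. Then for all $t_1\ge t_0$,*
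$$\mathbb P\bigl(\exists t\in[t_0,t_1]:U_t\ge c\bigr)\le c\,m(c)\,e^{a_0c/2}\Bigl(\frac76+0.51\log\frac{t_1}{t_0}\Bigr).$$

*Proof.* **Step 1: removing the shift.** Both $p_t$ and $q_t$ have the form $e^{-\phi(\|z\|)}$ with $0\le\phi'\le1/b_t$. Also $\|y-w/2\|\ge\|y\|-\Delta u(y)^+/2$. Hence, for $t\ge t_0$,
$$p_t(y-w/2)\le e^{a_0u(y)^+/2}p_t(y),\qquad q_t(y-w/2)\le e^{a_0u(y)^+/2}q_t(y).\tag{4}$$
Under $p_t$ or $q_t$, the variable $u(y)$ has density $m$ and is independent of $\|y\|$.

**Step 2: Itô's formula for the angle.** Let $Y_r:=B_r+w/2$, which almost surely avoids the origin, and let $V_r:=u(Y_r)$. Then $U_t=V_{G_t}$. The process $V$ has drift $-(d-1)V_r/(2\|Y_r\|^2)$ and quadratic variation rate $(1-V_r^2)/\|Y_r\|^2$. Direct differentiation gives
$$(1-u^2)H''-(d-1)uH'=(d-3)H.$$

Define $h(u):=(H(u^+)-1)/(H(c)-1)$ on $[-1,c]$. It takes values in $[0,1]$ and has a Lipschitz derivative, so Itô's formula applies to it. While $V_r<c$, the drift of $h(V_r)$ is $k(Y_r)$, where
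$$k(y):=\frac{(d-3)\,H(u(y))}{2(H(c)-1)\|y\|^2}\,\mathbf 1\{0<u(y)<c\}\ge0.$$

Condition on $G$, start at $r=G_{t_0}$, and stop when $V$ reaches $c$ or $r$ reaches $G_{t_1}$. Since $h(c)=1$, localization together with bounded and monotone convergence shows that the crossing probability is at most
$$\mathbb P(U_{t_0}\ge c)+\mathbb E[h(U_{t_0});\,U_{t_0}<c]+\mathbb E\int_{G_{t_0}}^{G_{t_1}}k(Y_r)\,dr.$$

**Step 3: bounding the three terms.** Write $C:=c\,m(c)e^{a_0c/2}$. By (4) and the monotonicity of $D(u)/u$, the first term is at most
$$\int_c^1m(u)e^{a_0u/2}\,du\le\frac C{D(c)}\le\frac C6.$$
For the second, $h$ vanishes on $[-1,0]$ and $hm\le Hm/H(c)=m(c)$ on $[0,c]$. By (4), this term is at most $C$.

By Lemma A.1, (4), and the identity $Hm=m(0)$, the third term is at most
$$\frac{(d-3)\,c\,m(0)\,e^{a_0c/2}}{2(H(c)-1)}\int_{t_0}^{t_1}\frac{dt}{(d-2)t}\le\frac{C}{2(1-e^{-4})}\log\frac{t_1}{t_0}\le0.51\,C\log\frac{t_1}{t_0}.\qquad∎$$

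**Proof of Theorem 3.4.** By Proposition 3.3 the loss never exceeds $a(T_n)$. This settles $d\le3$, so let $d\ge4$.

Write $\kappa:=\kappa_d(\lambda)$, $c:=\kappa/\sqrt{d+1}$ and $t_0:=\kappa^2\Delta^2/\epsilon_{\max}^2$. Then $\psi_\lambda(t)=c\,a(t)$, $a_0c=\epsilon_{\max}$ and $H(c)=e^\lambda$. Moreover,
$$D(c)=(d-3)\bigl(e^{2\lambda/(d-3)}-1\bigr)-\frac{\epsilon_{\max}}2\ge\frac{3\lambda}2\ge6.$$
Since $H$ and $D$ increase on $[c,1)$, Lemma B.1 applies at every level in that interval. By (2) and (3),
$$c\,m(c)\le\frac{\kappa e^{-\lambda}}{\sqrt{2\pi}}\le\sqrt{\lambda/\pi}\;e^{-\lambda}.\tag{5}$$

*Part 1.* A violation requires $U_t>c$ for some $t\in[t_0,\,t_0\epsilon_{\max}^2/\epsilon_{\min}^2]$. By Lemma B.1 and (5), this has probability at most
$$\sqrt{\lambda/\pi}\;e^{\epsilon_{\max}/2-\lambda}\Bigl(\frac76+1.02\log\frac{\epsilon_{\max}}{\epsilon_{\min}}\Bigr).$$
The claim follows because $7/(6\sqrt\pi)<2/3$.

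*Part 2.* Since $(1-e^{-y})^+\le y^+$, it suffices to bound the mean of $W:=\sup_{t\ge t_0}a(t)(U_t-c)^+$. For each $t\ge t_0$, the product $a(t)(U_t-c)^+$ is the area of $\{(s,u):0<s\le a(t),\ c\le u\le U_t\}$. Therefore
$$W\le\int_c^1\!\int_0^{a_0}\mathbf 1\bigl\{\exists t\in[t_0,\,t_0a_0^2/s^2]:U_t\ge u\bigr\}\,ds\,du.$$
Lemma B.1 and $\int_0^{a_0}\log(a_0/s)\,ds=a_0$ give
$$\mathbb EW\le2.19\,a_0\int_c^1u\,m(u)e^{a_0u/2}\,du.$$
On $[c,1)$, the logarithmic derivative of the integrand is at most $(1-D(c))/c\le-5\lambda/(4c)$. Using $a_0c=\epsilon_{\max}$ and (5),
$$\mathbb EW\le\frac{2.19\,\epsilon_{\max}}{1.25\,\lambda}\sqrt{\frac\lambda\pi}\;e^{\epsilon_{\max}/2-\lambda}\le\frac{\epsilon_{\max}}{\sqrt\lambda}\,e^{\epsilon_{\max}/2-\lambda}.\qquad∎$$

**Proof of Corollary 3.5.** Take $\lambda=\Lambda$ and $\epsilon_{\max}=1$ in part 2. The condition holds since $e^{1/2}<2\le\sqrt\Lambda$. The strict comparison follows from $\kappa_d(\Lambda)^2<2\Lambda$. ∎

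**Proof of Corollary 3.6.** We have $\lambda_j\ge\max(4,\epsilon_j)$ and $\lambda_j\le(\Lambda+2\log K)e^{\epsilon_j}\le\frac32Ke^{\epsilon_j}$. By part 1, $\psi^{(j)}$ is violated with probability at most
$$\frac43\sqrt{\lambda_j}\;e^{-\epsilon_j/2}\frac\delta{K^2}\le\frac43\sqrt{\frac{3K}2}\,\frac\delta{K^2}\le\frac\delta K.$$
A union bound over $j$ completes the proof. ∎

## C Proofs From Section 4

We apply the method of mixtures (see Howard et al., 2021) to the reverse-time exponential martingales used by Rogers et al. (2023).

**Proof of Theorem 4.1.** Put $v:=w/\|w\|$, $\mu:=\Delta/\sqrt{T_N}$ and $X:=\langle B_{T_N},v\rangle/\sqrt{T_N}$. Lemma 3.2 gives $\mathcal L_{1:N}\le\mu^2/2+\mu X^+$. Applied with $\nu'=f(x)+\gamma\Delta v$, it also shows that $\exp(\gamma\mu X-\gamma^2\mu^2/2)$ has mean one for every $\gamma>0$.

Let $z_0:=\sqrt{2\Lambda}\ge\sqrt8$. Mix over $\gamma$ with density $z_0/(z_0+\gamma)^2$ and substitute $s=\gamma\mu$. This shows that
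$$Q:=e^{X^2/2}\int_0^\infty e^{-(s-X)^2/2}\frac{z_0\mu}{(z_0\mu+s)^2}\,ds$$
has mean one. It therefore suffices to prove $(\mathcal L_{1:N}-\psi(T_N))^+\le\delta Q$.

Let $\bar\mu:=\max(1,\mu)$ and $z:=\sqrt{2\log(\bar\mu^2/\delta)}$. Then $\psi(T_N)=\mu^2/2+\mu z$ and $z_0\le z\le z_0\bar\mu$. If $X\le z$ there is nothing to prove. Otherwise write $X=z+y$ with $y>0$, so that $\mathcal L_{1:N}-\psi(T_N)\le\mu y$.

Restrict the integral to $[0,2X]$. Since $s\mapsto(z_0\mu+s)^{-2}$ is convex and $\int_{-\sqrt8}^{\sqrt8}e^{-s^2/2}ds>2.4$, Jensen's inequality gives
$$Q\ge2.4\,e^{X^2/2}\frac{z_0\mu}{(z_0\mu+X)^2}.$$
Next,
$$e^{X^2/2}\ge\frac{\bar\mu^2e^{zy}}{\delta},\qquad(z_0\mu+X)^2\le4z_0^2\bar\mu^2e^{2y/z},\qquad z-\frac2z\ge\frac{3z_0}4.$$
Using $e^s\ge es$, we conclude that
$$\delta Q\ge\frac{0.6\,\mu}{z_0}\,e^{3z_0y/4}\ge0.45\,e\,\mu y\ge\mu y.\qquad∎$$

## D Proofs From Section 5

We start with the standard diffuse-prior reduction to additive noise. Let $M$ be $(\epsilon,\delta)$-differentially private with mean squared error at most $dt$. Draw $X\sim\mathcal N(0,(10\Delta/\delta)^2I_d)$ and put $\zeta:=M(X)-X$, so that $\mathbb E\|\zeta\|^2\le dt$.

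For any unit vector $v$, the laws of $X$ and $X+\Delta v$ are within $\delta/10$ in total variation. Hence every measurable $\varphi:\mathbb R^d\to[0,1]$ satisfies
$$\mathbb E\varphi(\zeta+\Delta v)\le\mathbb E\varphi\bigl(M(X+\Delta v)-X\bigr)+\frac\delta{10}\le e^\epsilon\,\mathbb E\varphi(\zeta)+1.1\,\delta.\tag{6}$$

As in Wei et al. (2026), we average over directions and use a supporting line in the squared radius. Our tests are cones, whose measure does not depend on the radius. This avoids any normal approximation.

**Proof of Theorem 5.1.** Put $J:=3\eta/2$. We may assume $J<\lambda$, since otherwise the bound is nonpositive. Define $0<\theta<\theta'<\pi/2$ by
$$\sin^{d-1}\theta=e^{-\lambda},\qquad\sin^{d-1}\theta'=e^{J-\lambda}.$$
Let $S(\phi):=m(0)\int_0^{\min(\phi,\pi)}\sin^{d-2}s\,ds$ be the normalized measure of a spherical cap of angle $\phi$.

**Step 1: two facts about caps.** Substitute $s=-\frac{d-1}2\log(1-u^2)$ in $S(\theta)=\int_{\cos\theta}^1m(u)\,du$, and use $u^2\le2s/(d-1)$. With Jensen's inequality and (3), this gives
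$$S(\theta)\ge\frac{m(0)}{\sqrt{2(d-1)}}\int_\lambda^\infty\frac{e^{-s}}{\sqrt s}\,ds\ge\frac{0.23\,e^{-\lambda}}{\sqrt{\lambda+1}}.\tag{7}$$
For $\phi<\pi/2$, inserting the factor $\cos s/\cos\phi\ge1$ into the integral defining $S(\phi)$ gives $S'(\phi)/S(\phi)\ge(d-1)\cot\phi$. Integrating from $\theta$ to $\min(\theta+s,\theta')$ yields, for $s\in[0,\infty]$,
$$\log\frac{S(\theta+s)}{S(\theta)}\ge\min\bigl\{(d-1)\,s\cot\theta',\;J\bigr\}.\tag{8}$$

**Step 2: testing with a random cone.** Let $C_v$ be the open cone with axis $v$ and half-angle $\theta$, and let $R:=\|\zeta\|$. If $\zeta$ makes angle $\phi$ with $v$, then $\zeta+\Delta v\in C_v$ exactly when $R\sin(\phi-\theta)<\Delta\sin\theta$. This holds whenever $\phi<\theta+\Delta\sin\theta/R$, and always when $R=0$.

Take $\varphi=\mathbf 1_{C_v}$ in (6) and average over uniform $v$:
$$\mathbb E\,S(\theta+\Delta\sin\theta/R)\le e^\epsilon S(\theta)+1.1\,\delta.$$
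Let $A:=(d-1)\Delta\sin\theta\cot\theta'$. By (8), Jensen's inequality and (7),
$$\mathbb E\min(A/R,J)\le\log\Bigl(e^\epsilon+\frac{1.1\,\delta}{S(\theta)}\Bigr)\le\eta.$$

**Step 3: a supporting line.** For $s\ge0$ we have $\min(1/s,3/2)\ge3/2-s^2/2$. Taking $s=\eta R/A$ gives
$$1\ge\frac32-\frac{\eta^2\,\mathbb ER^2}{2A^2}.$$
Thus $dt\ge\mathbb ER^2\ge A^2/\eta^2$. The result follows because
$$A^2=(d-1)^2\Delta^2\bigl(e^{-3\eta/(d-1)}-e^{-2\lambda/(d-1)}\bigr).\qquad∎$$

**Proof of Theorem 5.2.** A single release of $\mathrm{SM}$ at time $t$ has mean squared error $dt$, so $t_{\rm opt}\le t^\star$. It remains to bound $t^\star$ from above and $t_{\rm opt}$ from below. By passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$. We use the following consequence of concavity: multiplying $y>0$ by $1+o(1)$ multiplies $1-e^{-y}$ by $1+o(1)$, uniformly in $y$.

**Upper bound.** Eventually $\epsilon\in[\epsilon_{j-1},\epsilon_j]$ for some $1\le j\le K$. Then $t^\star(\epsilon)\le\kappa_d(\lambda_j)^2\Delta^2/\epsilon^2$. Since $\epsilon_j\le e\epsilon=o(\Lambda)$, we have $\lambda_j=(1+o(1))\Lambda$. In both cases for $d$, it follows that
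$$\kappa_d(\lambda_j)^2=(1+o(1))(d+1)(1-\delta^{2/d}).$$

**Lower bound when $d\to\infty$.** Apply Theorem 5.1 with $\lambda=\log(\epsilon/\delta)-\log\Lambda=(1+o(1))\Lambda$. Then $\eta=(1+o(1))\epsilon$. The difference of exponentials is at least
$$1-e^{-2\lambda/(d-1)}-\frac{3\eta}{d-1}.$$
The last term is $o(\min(1,\Lambda/d))$, so it is negligible relative to $1-\delta^{2/d}$. This gives the claim.

**Lower bound for constant $d$.** Here $\epsilon\to0$ and $\delta/\epsilon\to0$. Suppose that, along a subsequence, there are private mechanisms with $t\epsilon^2/\Delta^2\le\tau<d+1$. The vectors $\epsilon\zeta/\Delta$ are tight, so a further subsequence converges in law to some $V$ with $\mathbb E\|V\|^2\le d\tau$.

Let $\varphi$ be smooth and compactly supported with values in $[0,1]$. Apply (6) to $\varphi(\epsilon\,\cdot/\Delta)$, subtract $\mathbb E\varphi(\epsilon\zeta/\Delta)$, and divide by $\epsilon$. In the limit,
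$$\mathbb E\,\partial_v\varphi(V)\le\mathbb E\varphi(V)\qquad\text{for every unit vector }v.$$
This is the Lipschitz privacy condition under which Koufogiannis, Han and Pappas (2015) proved $\mathbb E\|V\|^2\ge d(d+1)$. We include a short argument.

Let $P$ be the law of $V$. The distributions $P\pm\partial_vP$ are nonnegative, so $\partial_vP$ is a signed measure with $|\partial_vP|\le P$. Using a countable dense set of directions, we get $\nabla P=sP$ for a vector field $s$ with $\|s\|\le1$. Hence $\mathbb E\operatorname{div}g(V)\le\mathbb E\|g(V)\|$ for every compactly supported $C^1$ field $g$.

By smooth truncation and dominated convergence, this extends to $g(y)=y$ and $g(y)=\|y\|y$. These two choices give
$$d\le\mathbb E\|V\|\qquad\text{and}\qquad(d+1)\,\mathbb E\|V\|\le\mathbb E\|V\|^2.$$
Thus $\mathbb E\|V\|^2\ge d(d+1)>d\tau$, a contradiction. ∎
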